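# Privacy for Quantum Records: Posterior Sampling and the Exponential Mechanism without Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample from a posterior whose log-likelihood is bounded by $B$ is $4B$-differentially private. We ask whether this remains true when the records are quantum systems. For the standard quantum Bayes rule, the pretty good measurement, it fails however small $B$ is. We give another extension of Bayes' rule, built from pairwise likelihood ratios and allowed to abstain. It is $4B$-differentially private for every prior, dimension and sample size, even on entangled records. In regular models, after tempering to privacy level $\epsilon\le B$, its answers are asymptotically normal with covariance $1+4B/\epsilon$ times the inverse quantum Fisher information. The same construction gives an exponential mechanism for non-commuting scores. It selects an $\alpha$-optimal observable out of $M$ under pure differential privacy from $O(\log M/(\alpha\epsilon)+\log^2M/\alpha^2)$ copies, and the privacy term is optimal.

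## 1 Introduction

Bayesian inference makes sense when each record is a quantum system. The model assigns a density matrix $\rho_\theta$ to each parameter, and drawing a posterior sample means measuring all the records jointly. Measuring them one at a time and then applying a classical method can be exponentially wasteful. For example, identifying one of the $D$-dimensional states $(I\pm P/2)/D$, with $P$ a Pauli string, takes $\Omega(D)$ copies that way (Chen et al., 2021). A joint measurement needs $O(\log D)$.

Differential privacy (DP) asks that no single record have much effect on the law of the output (Dwork et al., 2006). For classical records, Wang, Fienberg and Smola (2015) showed that posterior sampling already meets this requirement. If the log-likelihood is bounded by $B$, their one-posterior-sample (OPS) estimator is $4B$-DP. Tempering makes it $\epsilon$-DP with asymptotic relative efficiency $1+4B/\epsilon$.

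Their proof divides a likelihood by a normalizing constant. For quantum records these are two non-commuting matrices, and there are many ways to divide them. We ask whether the privacy survives, and find that it depends on how one divides.

- The standard choice, the pretty good measurement, is not private. For any $B,\epsilon>0$ it violates $(\epsilon,\delta)$-DP with a $\delta>0$ that does not shrink with the sample size (Theorem 3).
- Summing likelihood ratios first and inverting last gives a valid measurement with an extra "abstain" outcome. It keeps the classical privacy constant $4B$ (Theorem 5). Its answers also keep the classical efficiency $1+4B/\epsilon$. In the limit, non-commutativity affects only the probability of abstaining, which we compute exactly (Theorem 8).
- The same measurement is an exponential mechanism for non-commuting scores (Theorem 9). It yields pure DP selection with the optimal privacy term, and pure DP identification of separated states with the optimal number of copies. Neither bound depends on the dimension (Corollary 10).

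Comparisons with earlier work are easier once these results are stated, so they appear in Section 5.

## 2 Notations and Preliminary

A *state* is a positive semidefinite matrix of trace one. A record lives in $\mathcal H=\mathbb C^D$, and a data set is any state $\omega$ on $\mathcal H^{\otimes n}$. A *measurement* assigns positive semidefinite operators to outcomes, with total $I$. An outcome with operator $A$ has probability $\operatorname{tr}\omega A$. We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. On positive definite matrices, tensor products and square roots preserve $\preceq$, and inversion reverses it.

A *model* is a measurable family of states $(\rho_\theta)_{\theta\in\Theta}$ on $\mathcal H$, with a prior probability $\pi$. Its log-likelihood is *bounded by $B$* if, for some positive definite reference matrix $\sigma$,
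$$e^{-B}\sigma\preceq\rho_\theta\preceq e^{B}\sigma\qquad\text{for all }\theta. \tag{1}$$
For diagonal matrices this says that $|\log p(x|\theta)|\le B$, with densities taken relative to $\sigma$.

The *pretty good measurement* (PGM) has operators
$$S^{-1/2}\rho_\theta^{\otimes n}S^{-1/2}\,\pi(d\theta),\qquad S=\int\rho_\theta^{\otimes n}\,\pi(d\theta).$$
It is the usual quantum form of Bayes' rule (Belavkin, 1975; Hausladen and Wootters, 1994; Leifer and Spekkens, 2013). For diagonal models it draws one posterior sample.

We also use the quantum likelihood ratio of Fuchs and Caves (1995) and Yamagata, Fujiwara and Gill (2013). Put
$$r_{\theta\theta'}=\rho_\theta^{-1/2}\big(\rho_\theta^{1/2}\rho_{\theta'}\rho_\theta^{1/2}\big)^{1/2}\rho_\theta^{-1/2},\qquad \lambda_{\theta\theta'}=2\log r_{\theta\theta'} .$$
For diagonal models, $\lambda_{\theta\theta'}$ has entries $\log\frac{p(x|\theta')}{p(x|\theta)}$. In general, $r_{\theta\theta'}$ is the unique positive definite solution of $r\rho_\theta r=\rho_{\theta'}$, so $r_{\theta'\theta}=r_{\theta\theta'}^{-1}$. Under (1) we have $\rho_\theta^{1/2}\rho_{\theta'}\rho_\theta^{1/2}\preceq e^{2B}\rho_\theta^2$, so $r_{\theta\theta'}\preceq e^BI$. Hence
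$$\lambda_{\theta'\theta}=-\lambda_{\theta\theta'},\qquad\|\lambda_{\theta\theta'}\|\le2B,\qquad\operatorname{tr}\rho_\theta e^{\lambda_{\theta\theta'}}=1. \tag{2}$$

The number $F=\operatorname{tr}\rho_\theta r_{\theta\theta'}$ is the fidelity of the two states. It satisfies $F^2\le1-\frac14\|\rho_\theta-\rho_{\theta'}\|_1^2$ (Fuchs and van de Graaf, 1999). By Jensen's inequality, for $0<t\le\frac12$,
$$\operatorname{tr}\rho_\theta e^{t\lambda_{\theta\theta'}}\le F^{2t}\le1-\tfrac t4\|\rho_\theta-\rho_{\theta'}\|_1^2. \tag{3}$$

### 2.1 Differential privacy

Two data sets are *neighbours* if they have the same partial trace over some record. This covers replacing that record or applying any quantum operation to it.

**Definition 1** (cf. Aaronson and Rothblum, 2019; Hirche et al., 2023). A measurement is $(\epsilon,\delta)$-DP if $\mathbb P_\omega(\mathcal E)\le e^\epsilon\,\mathbb P_{\omega'}(\mathcal E)+\delta$ for all neighbours $\omega,\omega'$ and all events $\mathcal E$. It is $\epsilon$-DP, or *pure* DP, if this holds with $\delta=0$.

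Only the outcome is released, and post-processing it preserves privacy. We need one composition rule. The measurements to which we apply it have outcome densities that satisfy the privacy bound pointwise.

**Lemma 2** (Disjoint batches). *Apply $\epsilon$-DP measurements to disjoint batches of records, choosing each in view of the earlier outcomes. The whole transcript is $\epsilon$-DP.*

*Proof.* The operator density of a fixed transcript is a tensor product over the batches. Let $\omega,\omega'$ differ in record $i$. Apply the factors of the batches not containing $i$, and trace those batches out. The two remaining positive operators have the same partial trace over $i$, so they are equal multiples of neighbouring states. Privacy of the remaining batch bounds the ratio of the two densities by $e^\epsilon$. ∎

## 3 Quantum posterior sampling and differential privacy

We first show that the PGM leaks. We then define a private replacement and study it as an estimator.

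### 3.1 The usual Bayes rule is not private

**Theorem 3.** *Fix any $B>0$ and $\epsilon>0$. There are a constant $c>0$ and a family of states on $\mathbb C^3$ satisfying (1) with the following property. For every large odd $n$, there is a prior for which the PGM*

1. *is not $(\epsilon,c/\sqrt n)$-DP, even on pure product states;*
2. *is not $(\epsilon,c)$-DP on general states.*

The cause is interference. The amplitudes leading to certain outcomes nearly cancel, and changing one record spoils the cancellation.

*Proof.* Constants $C$ depend only on $B$.

*The model.* Write $\mathbb C^3=\mathbb C^2\oplus\mathbb C$, a qubit together with a blank level. Let $X,Y,Z$ be the Pauli matrices. For a unit vector $v\in\mathbb R^3$, put
$$g_v=e^{B(v_1X+v_2Y+v_3Z)}\oplus1,\qquad\rho_v=g_v/(1+2\cosh B).$$
Then (1) holds. Let $m=n-1$, and let $a,\eta\in(0,1)$ be fixed later. Up to normalization, the prior puts mass $\frac12$ on each pole $(0,0,\pm1)$. It puts density $\eta\sqrt m\,e^{-Bm}$ on the arc $v(\varphi)=(\cos\varphi,\sin\varphi,0)$, $|\varphi|\le a$.

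We work on the invariant subspace $\mathbb C^3\otimes(\mathbb C^2)^{\otimes m}$ and drop common scalar factors. There $S=S_0+A$, where
$$S_0=\cosh\Big(B\sum_{i=1}^n (Z\oplus0)^{(i)}\Big),\qquad A=\eta\sqrt m\int_{-a}^ag_{v(\varphi)}\otimes U_\varphi TU_\varphi^*\,d\varphi,$$
with $U_\varphi=(e^{-i\varphi Z/2})^{\otimes m}$ and $T=(e^{B(X-I)})^{\otimes m}$. On a unit vector $\psi$, the PGM outputs a point of the arc with probability $\|A^{1/2}S^{-1/2}\psi\|^2$.

*The matrix $T$.* It is the Markov kernel that flips each of $m$ bits independently with probability $q=(1-e^{-2B})/2$. Say that a bit string has level $k$ if $\sum Z=2k$ on it. Let $P(j\to k)$ be the transition probability between levels. Up to a shift, the new level is a sum of $m$ independent Bernoulli variables of variance $q(1-q)$. The local limit theorem gives $\sqrt m\,P(j\to k)\le C$ uniformly. It also gives $\sqrt m\,P(j\to k)\to c_0=(2\pi q(1-q))^{-1/2}$ for fixed $j,k$.

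Let $D_k$ be the normalized uniform superposition of the strings of level $k$. Since $T$ is symmetric, $\langle D_j,TD_k\rangle=\sqrt{P(j\to k)P(k\to j)}$. So $\sqrt m\,\langle D_j,TD_k\rangle$ is bounded and tends to $c_0$.

To bound $A$, use $g_v\preceq e^BI$ and extend the integral to $[-\pi,\pi]$. The integral then removes the entries of $T$ between different levels. Each remaining block is symmetric and entrywise nonnegative, with row sums $P(k\to k)$. Therefore $\|A\|\le C\eta$.

*The neighbours.* Let $e_0$ be the blank level and let $e_1$ be the qubit state with $Z=1$. For $b\in\{0,1\}$, put $\psi_b=e_b\otimes\chi$, where $\chi=\sum_k\chi_kD_k$ is chosen as follows.

1. For the first claim, $\chi=\pm|-\rangle^{\otimes m}$, where $X|-\rangle=-|-\rangle$. Thus $\chi_k=(-1)^k\big(2^{-m}\binom{m}{m/2+k}\big)^{1/2}$, and $\chi_0^2$ is of order $n^{-1/2}$.
2. For the second claim, $\chi=(D_0-D_{-1})/\sqrt2$.

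In both cases $|\chi_k|\le\chi_0$, and $\chi_k/\chi_0$ has a limit $\zeta_k$ with $\zeta_{-1-k}=-\zeta_k$. Put
$$f(z)=\cosh(Bz)^{-1/2},\qquad\Phi_b(\varphi)=\sum_{k\in\mathbb Z}\zeta_kf(2k+b)e^{ik\varphi}.$$
We have $S_0^{-1/2}\psi_b=e_b\otimes\sum_k\chi_kf(2k+b)D_k$. Since $f$ decays exponentially, dominated convergence gives
$$\chi_0^{-2}\|A^{1/2}S_0^{-1/2}\psi_b\|^2\to\eta I_b,\qquad I_b=c_0\cosh(bB)\int_{-a}^a|\Phi_b(\varphi)|^2d\varphi. \tag{4}$$

The symmetry $k\mapsto-1-k$ gives $\Phi_1(0)=0$. On the other hand, $\Phi_0(0)>0$. In the second case it equals $f(0)-f(2)$. In the first case it equals $\sum_k(-1)^kf(2k)$. This is positive by Poisson summation, because the Fourier transform of $\cosh^{-1/2}$ is a positive multiple of $|\Gamma(\frac14+\frac{i\xi}2)|^2$. So we can fix $a$ small enough that $I_0>4e^\epsilon I_1$ in both cases.

*Replacing $S_0$ by $S$.* Use $S^{-1/2}=\frac1\pi\int_0^\infty t^{-1/2}(S+t)^{-1}dt$, the resolvent identity, and $S\succeq I$. They give
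$$\|(S^{-1/2}-S_0^{-1/2})\psi_b\|\le\frac1\pi\int_0^\infty\frac{\|A\|\,\|S_0^{-1}\psi_b\|}{\sqrt t\,(1+t)}\,dt\le C\eta\chi_0 .$$
Let $p_b$ be the probability of the arc on input $\psi_b$. By (4),
$$\limsup_{n}\big|\sqrt{p_b}/\chi_0-\sqrt{\eta I_b}\big|\le C\eta^{3/2}.$$
Fix $\eta$ small. For large $n$ we then have $p_0\ge2e^\epsilon p_1$ and $p_0\ge\frac12\eta I_0\chi_0^2$. Hence $p_0-e^\epsilon p_1\ge\frac14\eta I_0\chi_0^2$, which proves both claims. ∎

### 3.2 A Bayes rule that preserves differential privacy

The classical posterior density relative to the prior can be written as
$$\Big(\int\prod_{i=1}^n\frac{p(x_i|\theta')}{p(x_i|\theta)}\,\pi(d\theta')\Big)^{-1}.$$
We carry this form over to matrices. Call a measurable family of Hermitian matrices $h_{\theta\theta'}$ on $\mathcal H$ an *$\epsilon$-comparison rule* if
$$h_{\theta'\theta}=-h_{\theta\theta'},\qquad\|h_{\theta\theta'}\|\le\epsilon/2 .$$
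Given such a rule, define
$$R_{\theta\theta'}=(e^{h_{\theta\theta'}})^{\otimes n},\qquad Q_\theta=\int R_{\theta\theta'}\,\pi(d\theta'),\qquad N_\theta=Q_\theta^{-1},\qquad\bar N=\int N_\theta\,\pi(d\theta).$$
Each $\theta$ has its own normalizer $Q_\theta$, so it is not evident that the $N_\theta$ fit into a single measurement. Antisymmetry guarantees that they do.

**Lemma 4.** $\bar N\preceq I$.

*Proof.* Put $W_{\theta\theta'}=R_{\theta\theta'}^{1/2}N_\theta-R_{\theta\theta'}^{-1/2}N_{\theta'}$. Since $R_{\theta\theta'}^{-1}=R_{\theta'\theta}$,
$$W_{\theta\theta'}^*W_{\theta\theta'}=N_\theta R_{\theta\theta'}N_\theta+N_{\theta'}R_{\theta'\theta}N_{\theta'}-N_\theta N_{\theta'}-N_{\theta'}N_\theta .$$
Integrate over $\pi\otimes\pi$ and use $N_\theta Q_\theta N_\theta=N_\theta$. This gives $2\bar N-2\bar N^2\succeq0$, so the spectrum of $\bar N$ lies in $[0,1]$. ∎

> **Algorithm 1**
>
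> **Input:** $n$ records, a prior $\pi$, and an $\epsilon$-comparison rule $h$.
>
> 1. Apply the measurement with operator $N_\theta\,\pi(d\theta)$ for the outcome $\theta$, and $I-\bar N$ for the outcome $\bot$ ("abstain").
> 2. With probability $1/(1+e^\epsilon)$, replace the outcome by $\bot$.
>
> **Output:** the resulting outcome.

The *quantum one-posterior-sample* (QOPS) estimator is Algorithm 1 with
$$h_{\theta\theta'}=s\lambda_{\theta\theta'},\qquad s=\frac{\epsilon}{4B}.$$
By (2), this is an $\epsilon$-comparison rule. The untempered case is $\epsilon=4B$. For diagonal models $\bar N=I$, and Step 1 draws exactly one sample from the posterior with likelihood raised to the power $s$.

**Theorem 5.** *Algorithm 1 is $\epsilon$-DP for every prior, every $n$ and every $D$. In particular, under (1), untempered QOPS is $4B$-DP.*

*Proof.* Let $\omega,\omega'$ differ in record $i$. Let $Q'_\theta$ be $Q_\theta$ with the $i$-th tensor factor of each $R_{\theta\theta'}$ replaced by $I$, and let $N_\theta'$ be its inverse. That factor lies between $e^{-\epsilon/2}I$ and $e^{\epsilon/2}I$. Hence $e^{-\epsilon/2}Q'_\theta\preceq Q_\theta\preceq e^{\epsilon/2}Q'_\theta$, and inverting gives
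$$e^{-\epsilon/2}N'_\theta\preceq N_\theta\preceq e^{\epsilon/2}N'_\theta .$$
The operator $N'_\theta$ acts trivially on record $i$, so $\operatorname{tr}\omega N'_\theta=\operatorname{tr}\omega'N'_\theta$. Therefore $\operatorname{tr}\omega N_\theta\le e^\epsilon\operatorname{tr}\omega'N_\theta$, and likewise with $\omega$ and $\omega'$ exchanged.

It remains to treat $\bot$. Put $z=\operatorname{tr}\omega\bar N$, $z'=\operatorname{tr}\omega'\bar N$ and $\mu=e^\epsilon/(1+e^\epsilon)$. The two probabilities of $\bot$ are $1-\mu z$ and $1-\mu z'$. Using $z\ge e^{-\epsilon}z'$ and $z'\le1$,
$$e^\epsilon(1-\mu z')-(1-\mu z)\ge e^\epsilon-1-\mu(e^\epsilon-e^{-\epsilon})=0.\qquad∎$$

**The role of Step 2.** Step 1 may abstain with probability zero on one data set and with positive probability on a neighbour. The coin hides this difference.

### 3.3 Consistency and near-optimality

The next lemma bounds the output density on both sides by expectations of tensor powers.

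**Lemma 6.** *For every state $\omega$ and every bounded probability density $w$ relative to $\pi$,*
$$\Big(\int\operatorname{tr}(\omega R_{\theta\theta'})\,\pi(d\theta')\Big)^{-1}\le\operatorname{tr}\omega N_\theta\le\int w(\theta')^2\operatorname{tr}(\omega R_{\theta'\theta})\,\pi(d\theta').$$

*Proof.* The left inequality is Jensen's, applied to the spectral law of $Q_\theta$ in the state $\omega$. For the right one, put $W=R_{\theta\theta'}^{1/2}N_\theta-w(\theta')R_{\theta\theta'}^{-1/2}$. Then
$$0\preceq\int W^*W\,\pi(d\theta')=-N_\theta+\int w(\theta')^2R_{\theta'\theta}\,\pi(d\theta').\qquad∎$$

**Proposition 7.** *Let $\Theta$ be countable, with distinct states, and let $\pi(\theta_0)>0$ and $\epsilon\le2B$. On $\rho_{\theta_0}^{\otimes n}$, Step 1 of QOPS returns $\theta_0$ with probability tending to one.*

*Proof.* By Lemma 6 and (3), the probability is at least
$$\pi(\theta_0)\Big/\sum_\theta\pi(\theta)\exp\big(-\tfrac{ns}4\|\rho_\theta-\rho_{\theta_0}\|_1^2\big).$$
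This tends to one by dominated convergence. ∎

For the rate, call the model *regular at $\theta_0$* if the following hold.

- $\Theta\subset\mathbb R^d$ is compact and convex, with $\theta_0$ in its interior.
- The map $\theta\mapsto\rho_\theta$ is $C^2$, and $\|\rho_\theta-\rho_{\theta'}\|_1\ge c|\theta-\theta'|$ for some $c>0$.
- The prior has a bounded density $p$ that is continuous and positive at $\theta_0$.

Write $\rho=\rho_{\theta_0}$. Define Hermitian matrices $L_j$ and real $d\times d$ matrices $J,\Omega$ by
$$\partial_j\rho_\theta\big|_{\theta_0}=\tfrac12(L_j\rho+\rho L_j),\qquad\operatorname{tr}\rho L_jL_k=J_{jk}+i\Omega_{jk}.$$
The $L_j$ are the quantum scores, and $\operatorname{tr}\rho L_j=0$. The positive definite matrix $J$ is the quantum Fisher information, and $J^{-1}$ is the quantum Cramér–Rao bound (Helstrom, 1976). The antisymmetric matrix $\Omega$ measures the average non-commutativity of the scores.

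**Theorem 8.** *Suppose that the model satisfies (1) and is regular at $\theta_0$, and let $\epsilon\le B$. On $\rho^{\otimes n}$, the probability that Step 1 of QOPS does not abstain tends to*
$$\kappa=\frac{\det(J+is\Omega)}{\det J}>0 .$$
*Conditionally on an answer $\hat\theta\ne\bot$,*
$$\sqrt n(\hat\theta-\theta_0)\longrightarrow\mathcal N\Big(0,\Big(1+\frac{4B}\epsilon\Big)J^{-1}\Big)\quad\text{in total variation.}$$

*Proof.* Reparametrize affinely so that $\theta_0=0$ and $J=I$. The Gram matrix $G=I+i\Omega$ is positive semidefinite, and the spectrum of $i\Omega$ is symmetric about zero, so $\|\Omega\|\le1$. Also $s\le\frac14$. Write $\langle A\rangle=\operatorname{tr}\rho^{\otimes n}A$ and $\|A\|_\rho^2=\langle A^*A\rangle$.

After Step 1, the sub-probability density of $\sqrt n\,\hat\theta$ is
$$f_n(u)=n^{-d/2}p(\theta)\langle N_\theta\rangle,\qquad\theta=u/\sqrt n .$$
We show that $f_n$ has an integrable envelope and converges pointwise to $\kappa$ times the stated normal density. Dominated convergence then gives both claims.

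*(a) Tails.* Let $t\in\{s,2s\}$. Smoothness gives $\|e^{t\lambda_{\theta\theta'}}-I\|\le C|\theta-\theta'|$. Together with (3), this shows that every state $\tau$ satisfies
$$\operatorname{tr}\tau e^{t\lambda_{\theta\theta'}}\le1-c|\theta-\theta'|^2+C\|\tau-\rho_\theta\|_1|\theta-\theta'| .$$
Consequently, if $\|\tau-\rho_\theta\|_1\le K/\sqrt n$, then
$$\big(\operatorname{tr}\tau e^{t\lambda_{\theta\theta'}}\big)^n\le C_K\,e^{-cn|\theta-\theta'|^2/2}. \tag{5}$$
Apply the upper bound of Lemma 6 with $w$ proportional to the indicator of $\{|\theta'|\le n^{-1/2}\}$. Then use (5) with $\tau=\rho$ and with $\theta,\theta'$ exchanged. This gives the envelope $f_n(u)\le Ce^{-c'|u|^2}$.

*(b) Local expansion.* Fix $u$ from now on. Put $R(v)=R_{\theta,\theta+v/\sqrt n}$ and
$$\tilde Q=\frac{n^{d/2}}{p(0)}Q_\theta=\int R(v)\,\frac{p(\theta+v/\sqrt n)}{p(0)}\,dv ,$$
with the integrand zero outside $\Theta$. Then $f_n(u)=(1+o(1))\langle\tilde Q^{-1}\rangle$.

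Let $\lambda=\lambda_{\theta,\theta+v/\sqrt n}$. Uniformly for bounded $v$,
$$\lambda=\frac{v\cdot L}{\sqrt n}+O(1/n),\qquad n\operatorname{tr}\rho\lambda\to-\tfrac12|v|^2-u\cdot v. \tag{6}$$
The first statement comes from differentiating $r\rho_\theta r=\rho_{\theta'}$. For the second, expand the last identity of (2):
$$0=\operatorname{tr}\rho\lambda+\operatorname{tr}(\rho_\theta-\rho)\lambda+\tfrac12\operatorname{tr}\rho\lambda^2+O(n^{-3/2}).$$
Multiplied by $n$, the second and third terms tend to $u\cdot v$ and $\frac12|v|^2$.

Let $\Delta=n^{-1/2}\sum_iL^{(i)}$. For $|v|\le1$, (6) gives $e^{s\lambda}\succeq(1-C/n)e^{sv\cdot L/\sqrt n}$. Taking tensor powers gives $R(v)\succeq c\,e^{sv\cdot\Delta}$, and so $R(v)+R(-v)\succeq2cI$. Hence $\|\tilde Q^{-1}\|\le C$ for large $n$. By Cauchy–Schwarz, every operator $T$ satisfies
$$|\langle\tilde Q^{-1}\rangle-\langle T\rangle|=|\langle\tilde Q^{-1}(I-\tilde QT)\rangle|\le C\|I-\tilde QT\|_\rho. \tag{7}$$

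*(c) An approximate inverse.* Take
$$T=\frac\kappa{(2\pi)^d}\int_{|\xi|\le K}e^{-|\xi|^2/(2s)-i\xi\cdot u}\,e^{i\xi\cdot\Delta}\,d\xi .$$
The central limit theorem gives $\langle e^{i\xi\cdot\Delta}\rangle\to e^{-|\xi|^2/2}$. So as $n\to\infty$ and then $K\to\infty$, $\langle T\rangle$ tends to $\kappa$ times the $\mathcal N(0,(1+1/s)I)$ density at $u$. By (7), it remains to show that $\|I-\tilde QT\|_\rho\to0$ in the same order of limits.

For $y=x+i\xi\in\mathbb C^d$, put
$$V(y)=e^{-|\xi|^2/(2s)-i\xi\cdot u}\,R(x/s)\,e^{i\xi\cdot\Delta},\qquad\nu_K(dy)=\delta_0(dy)-\frac{\kappa}{(2\pi s)^d}\mathbf 1_{|\xi|\le K}\,dy .$$
Since $V(0)=I$, we have $I-\tilde QT=\int V(y)\,\nu_K(dy)$, apart from the prior ratio inside the Lebesgue part. That ratio is bounded and tends pointwise to one.

We use the following expansion. Suppose that
$$A_j=\exp\big(n^{-1/2}z_j\cdot L+n^{-1}Y_j\big),\qquad z_j\in\mathbb C^d,$$
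where the matrices $Y_j$ are bounded and $\operatorname{tr}\rho Y_j\to b_j$. Multiplying out to order $1/n$ gives
$$(\operatorname{tr}\rho A_1\cdots A_l)^n\to\exp\Big(\sum_j\big(b_j+\tfrac12z_j^{\mathsf T}z_j\big)+\sum_{j<j'}z_j^{\mathsf T}Gz_{j'}\Big).$$
Apply this with $(z_1,\dots,z_4)=(-i\xi',x',x,i\xi)$, reading the $b_j$ from (6). Since $y^*\Omega y=2i\,x^{\mathsf T}\Omega\xi$, the result is
$$\langle V(y')^*V(y)\rangle\to k(y',y)=\overline{a(y')}\,a(y)\,e^{y'^*Gy},$$
where
$$a(y)=\exp\Big(-\frac{y^*(I-is\Omega)y}{2s}-u^{\mathsf T}y+\frac{y^{\mathsf T}y}2\Big).$$

To pass to the limit under the integral, use (5) with $t=2s$ and $\tau=U\rho U^*$, where $U=e^{i\xi\cdot L/\sqrt n}$. It gives $\|V(y)\|_\rho\le C_Ke^{-c|x|^2}$ for $|\xi|\le K$. Therefore
$$\lim_n\|I-\tilde QT\|_\rho^2=\iint k(y',y)\,\nu_K(dy')\,\nu_K(dy). \tag{8}$$

*(d) The limit vanishes.* We have $|k(y',y)|^2\le k(y',y')k(y,y)$. Since $s\le\frac14$,
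$$\tfrac12\log k(y,y)=-\frac{|y|^2}{2s}+|x|^2-2x^{\mathsf T}\Omega\xi-u\cdot x\le-|x|^2-2|\xi|^2+2|x||\xi|+|u||x| .$$
The quadratic part is negative definite. So $k$ is absolutely integrable, and we may let $K\to\infty$ in (8).

For fixed $y'$, the function $k(y',\cdot)$ is an entire function of $y$ times the weight $e^{-y^*(I-is\Omega)y/(2s)}$. This weight is invariant under $y\mapsto e^{i\phi}y$. Averaging over $\phi$ replaces the entire function by its value at zero. The weight has total mass $(2\pi s)^d/\det(I-is\Omega)=(2\pi s)^d/\kappa$. Hence
$$\int k(y',y)\,\nu_\infty(dy)=k(y',0)-k(y',0)=0 ,$$
and (8) tends to zero as $K\to\infty$. ∎

Three remarks explain the result.

1. The factor $1+4B/\epsilon$ is the one that Wang, Fienberg and Smola (2015) found for classical OPS. Here it multiplies the quantum Cramér–Rao bound.
2. If the nonzero eigenvalues of $J^{-1}\Omega$ are $\pm i\gamma_j$, then $\kappa=\prod_j(1-s^2\gamma_j^2)\ge1-ds^2/2$. Thus $\kappa=1$ exactly when $\Omega=0$, which includes every one-parameter model. For an unknown qubit with Bloch radius $b$, we get $\kappa=1-s^2b^2$.
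3. Abstention can be traded for a constant factor in variance. Split the data into $k_n$ equal batches and average the answers, which is $\epsilon$-DP by Lemma 2. Let $k_n\to\infty$ so slowly that $k_n$ times the total variation error of one batch tends to zero. The batch outputs can then be replaced by independent draws from their limit. So the average exists with probability tending to one, and is asymptotically normal with covariance $\kappa^{-1}(1+e^{-\epsilon})(1+4B/\epsilon)J^{-1}$.

## 4 The exponential mechanism for non-commuting scores

Classical OPS is an instance of the exponential mechanism (McSherry and Talwar, 2007). Algorithm 1 extends that mechanism as well.

### 4.1 The output distribution

Let each candidate $\theta$ have a score matrix $0\preceq E_\theta\preceq I$. These matrices need not commute, so a record has no joint list of scores. For data $\omega=\omega_1\otimes\cdots\otimes\omega_n$, define
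$$u(\theta)=\sum_i\operatorname{tr}\omega_iE_\theta,\qquad g(\theta)=\frac{e^{\epsilon u(\theta)/2}}{\int e^{\epsilon u/2}\,d\pi}.$$
The classical mechanism would sample from $g\,d\pi$ if it were given all these expectations.

**Theorem 9.** *With $h_{\theta\theta'}=\frac\epsilon2(E_{\theta'}-E_\theta)$, Algorithm 1 is $\epsilon$-DP on all states. On product states, for every $\theta$,*
$$e^{-n\epsilon^2/8}\,g(\theta)\le\operatorname{tr}\omega N_\theta\le e^{n\epsilon^2/8}\,g(\theta).$$

*Proof.* Privacy follows from Theorem 5. For any state $\tau$ and any Hermitian $h$ with $\|h\|\le\epsilon/2$, Hoeffding's lemma applied to the spectral law of $h$ gives
$$\operatorname{tr}\tau e^h\le\exp(\operatorname{tr}\tau h+\epsilon^2/8). \tag{9}$$
Hence $\operatorname{tr}\omega R_{\theta\theta'}\le e^{n\epsilon^2/8}g(\theta')/g(\theta)$. Insert this into both sides of Lemma 6, with $w=g$. ∎

### 4.2 Selection, identification and query release

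Below, privacy holds on all data sets, while accuracy refers to independent copies of an unknown state $\rho$.

**Corollary 10.** *Let $\alpha,\beta\in(0,\frac12]$ and $\ell=\log(M/\beta)$. Each task below has an $\epsilon$-DP solution that succeeds with probability at least $1-\beta$.*

1. *Selection. Given $0\preceq E_1,\dots,E_M\preceq I$, find $j$ with $\operatorname{tr}\rho E_j\ge\max_k\operatorname{tr}\rho E_k-\alpha$, using*
$$n=O\Big(\Big(\frac\ell{\alpha\epsilon}+\frac{\ell^2}{\alpha^2}\Big)\log\frac1\beta\Big)\text{ copies.}$$
2. *Identification. Given $M$ states with $\frac12\|\rho_j-\rho_k\|_1\ge\alpha$ for $j\ne k$, one of which is $\rho$, find it using*
$$n=O\Big(\Big(\frac\ell{\alpha\epsilon}+\frac{\ell}{\alpha^2}\Big)\log\frac1\beta\Big)\text{ copies.}$$

*Proof.* Run Algorithm 1 with the uniform prior and a parameter $\epsilon'\le\epsilon$ on $O(\log(1/\beta))$ batches of size $n_0$, and return the first answer. This is private by Lemma 2. For accuracy it suffices that each batch answers with probability at least $0.4$, and answers wrongly with probability at most $\beta/5$.

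For selection, take $\epsilon'=\min\{\epsilon,n_0^{-1/2}\}$. By Theorem 9, a batch answers with probability at least $\frac12e^{-1/8}>0.4$. It answers wrongly with probability at most $e^{1/8}Me^{-n_0\epsilon'\alpha/2}$. So $n_0\epsilon'\alpha\ge C\ell$ suffices.

For identification, take $\epsilon'=\min\{\epsilon,\alpha\}$. For $j<k$, choose a projection $P_{jk}$ with $\operatorname{tr}P_{jk}(\rho_k-\rho_j)\ge\alpha$, and set
$$h_{jk}=-h_{kj}=\tfrac{\epsilon'}2\Big(P_{jk}-\tfrac12\operatorname{tr}\big(P_{jk}(\rho_j+\rho_k)\big)I\Big).$$
Then $\operatorname{tr}\rho_jh_{jk}\le-\epsilon'\alpha/4$ for all $k\ne j$. By (9) and Lemma 6, Step 1 returns the true index with probability at least $(1+Me^{-n_0\epsilon'\alpha/8})^{-1}$. Again $n_0\epsilon'\alpha\ge C\ell$ suffices. ∎

For constant $\beta$ and $\epsilon\le1$, both tasks need $\Omega(\log M/(\alpha\epsilon)+\log M/\alpha^2)$ copies even for diagonal states. This follows from Fano's inequality and its private version (Acharya et al., 2021). So the identification bound is optimal, as is the privacy term for selection. The Pauli example of Section 1 is solved privately with $O(\log D/\epsilon)$ copies.

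Selection also gives private query release, through the multiplicative weights scheme of Hardt, Ligett and McSherry (2012).

**Corollary 11.** *There is an $\epsilon$-DP measurement that, with probability $0.9$, estimates all of $\operatorname{tr}\rho E_1,\dots,\operatorname{tr}\rho E_M$ to within $\alpha$ from*
$$\tilde O\Big(\frac{\log D\log M}{\alpha^3\epsilon}+\frac{\log D\log^2M}{\alpha^4}\Big)$$
*copies. Here $\tilde O$ hides powers of $\log((\log D)/\alpha)$.*

*Proof.* Aaronson et al. (2018, Theorem 1) give an online learner that maintains a state $\tau$ and predicts $\operatorname{tr}\tau E$. If it receives $\operatorname{tr}\rho E$ to within $\alpha/12$ after each prediction, it errs by more than $\alpha/4$ at most $T=O(\log D/\alpha^2)$ times.

In each round, apply selection with accuracy $\alpha/8$ to the $2M$ matrices $\frac12\big(I\pm(E_j-\operatorname{tr}(\tau E_j)I)\big)$. This finds a $j$ whose error is within $\alpha/4$ of the largest. Estimate $\operatorname{tr}\rho E_j$ to within $\alpha/12$ by measuring $E_j$ on further copies and adding Laplace noise to the count.

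If the estimate is within $\alpha/2$ of $\operatorname{tr}\tau E_j$, output $\tau$, whose errors are then all below $\alpha$. Otherwise the learner has erred by more than $\alpha/4$, and we pass it the estimate. There are at most $T+1$ rounds. Give each step fresh copies and failure probability $1/(20(T+1))$. Privacy follows from Lemma 2. ∎

### 4.3 Discussions and caveats

**Abstention.** Step 2 discards almost half of the answers when $\epsilon$ is small. Step 1 can lose more: at fixed $s$, the factor $\kappa$ can be exponentially small in $d$. Choosing $s\le d^{-1/2}$ keeps $\kappa\ge\frac12$.

**The squared logarithm.** The term $\log^2M/\alpha^2$ in selection comes from keeping $n_0\epsilon'^2\le1$, so that Step 1 answers often even when many candidates are nearly tied. We do not know whether pure DP requires this term. We do not claim that it is the best possible without privacy.

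**Computation.** The results count copies. Algorithm 1 is a joint measurement by a trusted curator, and we give no efficient circuit for it.

## 5 Related work

The privacy of classical posterior sampling was observed by Mir (2013), Dimitrakakis et al. (2014) and Wang, Fienberg and Smola (2015). The last of these supplies the two statements that Theorems 5 and 8 extend. Later refinements, from Foulds et al. (2016) to Zhou and Liu (2026), concern classical records.

Quantum differential privacy was developed by Zhou and Ying (2017), Aaronson and Rothblum (2019) and Hirche et al. (2023). The closest work is that of Aaronson and Rothblum. They give a private measurement of a single count and relate privacy to gentle measurement. They also adapt private multiplicative weights to estimate $M$ observables from $\tilde O(\log^2M\log^2D/\alpha^8)$ copies, with an analysis on product states. Bădescu and O'Donnell (2021) use ideas from privacy to search among $M$ observables with $O(\log^2M/\alpha^2)$ copies, without a privacy guarantee. Harrow and Winter (2012) identify one of $M$ separated states from $O(\log M)$ copies, also without privacy. Corollary 10 obtains these last two copy counts under pure DP on all states, adding only the term that classical privacy already forces. Locally private measurements, studied for example by Butucea, Johannes and Stein (2026), act on each record separately. We are not aware of an earlier privacy analysis of the PGM, or of a pure DP exponential mechanism for non-commuting scores.

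Several ingredients have classical or quantum precedents. The scalar case of Lemma 4 is known for reciprocal comparison matrices, where it underlies the harmonic consistency index of Stein and Mizzi (2007). Posteriors assembled from pairwise tests appear in Baraud and Birgé (2020), and Bun et al. (2019) use pairwise tests for private hypothesis selection. The expansion (6) and the Gaussian limit of products are standard in quantum local asymptotic normality (Yamagata, Fujiwara and Gill, 2013). The additional step in Theorem 8 is to invert $Q_\theta$ in that limit.

## 6 Conclusion and future work

The privacy of posterior sampling extends to quantum records once Bayes' rule is written in terms of likelihood ratios and allowed to abstain. The resulting measurement keeps the classical privacy constant, its answers keep the classical asymptotic efficiency, and it provides an exponential mechanism for non-commuting scores. The usual quantum Bayes rule has no comparable guarantee.

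The main open question is whether pure DP selection is possible with $O(\log M/(\alpha\epsilon)+\log M/\alpha^2)$ copies when many candidates are nearly tied. Two others are to extend Theorem 8 to the untempered case, and to find models for which Algorithm 1 has small circuits.
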